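# A THRESHOLD FOR THE EXPONENTIAL RATE OF DENSITY ESTIMATORS FOR ASSOCIATED RANDOM VARIABLES

Claude

*Autonomous unpublished manuscript*

Let $\{X_n\}$ be a stationary associated sequence with marginal density $f$ and covariances $O(e^{-\theta k^\gamma})$, $0<\gamma<1$. Let $f_n(x)=n^{-1}\sum_{k=1}^n\phi_n(x,X_k)$, where $\phi_n$ has size and variation of order $h_n$. For independent observations the error probability of $f_n$ is exponentially small in $n/h_n$. We ask whether an associated sequence can do better, and show, under regularity conditions on $f$ and $\phi_n$, that the answer changes where $n/h_n$ crosses $n^\gamma$. If $\phi_n\ge0$ and $(\log n)^{4/\gamma}\le n/h_n=o(n^\gamma)$, no such sequence improves even the constant in the exponent for overestimation at a point. On the other hand, we construct a sequence for which the uniform error on an interior interval exceeds $\varepsilon$ with probability at most $e^{-kn}$ whenever $n/h_n\ge n^\gamma(\log n)^3$. The order $n$ is the best possible under association.

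*Keywords:* Density estimation; associated random variables; exponential rate; large deviations

*AMS Subject Classification:* 62G07, 60F10, 60E15

## 1. INTRODUCTION

Let $\{X_n,n\ge1\}$ be a strictly stationary sequence whose marginal distribution function $F$ has a density $f$. Call a function *increasing* if it is nondecreasing in each coordinate. The sequence is *associated* (Esary, Proschan and Walkup, 1967) if any two bounded increasing functions of finitely many $X_k$ have nonnegative covariance. For Borel functions $\phi_n$ on $R^2$, put

$$f_n(x)=\frac1n\sum_{k=1}^n\phi_n(x,X_k),\qquad D_n=\sup_{a+\delta\le x\le b-\delta}|f_n(x)-f(x)|.\tag{1.1}$$

Here $h_n$ will denote the order of magnitude of $\phi_n$. For a kernel estimator it is the reciprocal of the bandwidth.

For independent observations, Foldes and Revesz (1974) bounded $\Pr(D_n\ge\varepsilon)$ by $e^{-kn/h_n}$. The large deviation theorems of Louani (1998) and Gao (2003) show that the order $n/h_n$ is exact for kernel estimators. Dewan and Prakasa Rao (1999) stated a bound of the same form for associated sequences. Their hypothesis $n^{-1}\sum_{j\le n}\mathrm{Cov}(X_1,X_j)=O(e^{-n\theta})$ cannot hold as printed, since the left side is at least $\mathrm{Var}(X_1)/n$ (*cf.* Henriques and Oliveira, 2005). We work instead with the class $\mathcal A_\gamma(f)$, $0<\gamma\le1$, of stationary associated sequences with marginal density $f$ such that

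$$\mathrm{Cov}(X_1,X_{k+1})\le Ce^{-\theta k^\gamma}\quad\text{for some }C,\theta>0.\tag{1.2}$$

For rates of convergence and exponential upper bounds under covariance conditions, see Roussas (1991), Masry (2002), Henriques and Oliveira (2005) and Doukhan and Neumann (2007). These results aim at recovering what holds under independence.

Here we study how far the exponent $n/h_n$ can be improved, allowing the most favourable sequence in $\mathcal A_\gamma(f)$. One might expect that positive dependence can only do harm. This is true on one side of a threshold and false on the other. For example, take a nonnegative kernel and the usual bandwidth $n^{-1/5}$. If $\gamma>4/5$, no sequence in $\mathcal A_\gamma(f)$ has a better exponent than an independent sample, whose exponent is of order $n^{4/5}$. If $\gamma<4/5$, some sequence has an exponent of order $n$. We know of no earlier result of either kind.

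The example rests on the following observation. For independent uniform variables conditioned on *any* increasing event, the histogram is unlikely to have a pronounced fall. Conditioned on any decreasing event, it is unlikely to have a pronounced rise. Samples whose histogram has both are thus almost invisible to monotone events, and they can be suppressed without destroying association. The remaining histograms are nearly monotone, so their behaviour on small intervals is controlled by their behaviour on large ones. The argument does not represent the sequence as an increasing function of independent variables, which is the usual way to prove association (see Kahn, 2022).

## 2. THE MAIN THEOREMS

We write $V(\cdot)$ for total variation and $|J|$ for the length of an interval. The letters $C,c$ denote positive constants which may change from line to line.

**THEOREM 2.1** *Let $0<\gamma\le1$, let $f$ be bounded, and let $\{X_n\}\in\mathcal A_\gamma(f)$. Fix $x$ and suppose that*

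$$0\le\phi_n(x,\cdot)\le Ch_n,\qquad V(\phi_n(x,\cdot))\le Ch_n,\tag{2.1}$$

$$E\phi_n(x,X_1)\to f(x),\qquad v=\liminf h_n^{-1}E\phi_n^2(x,X_1)>0,\tag{2.2}$$

$$(\log n)^{4/\gamma}\le\frac n{h_n}=\begin{cases}o(n^\gamma),&\gamma<1,\\ o(n/\log n),&\gamma=1.\end{cases}\tag{2.3}$$

*For $\varepsilon>0$ let*

$$\Lambda_n(\lambda)=h_nE\big(e^{\lambda\phi_n(x,X_1)/h_n}-1\big),\qquad\Gamma_n=\sup_{\lambda\ge0}\{\lambda(f(x)+\varepsilon)-\Lambda_n(\lambda)\}.$$

*Then $\limsup\Gamma_n\le\varepsilon^2/(2v)$ and*

$$\Pr(f_n(x)\ge f(x)+\varepsilon)\ge\exp\Big\{-\frac n{h_n}(\Gamma_n+o(1))\Big\}.\tag{2.4}$$

*For independent observations the same probability is at most $\exp(-n\Gamma_n/h_n)$.*

**THEOREM 2.2** *For every $0<\gamma<1$ there is a stationary associated sequence $\{U_n\}$, with uniform marginal distribution on $[0,1]$, which has the following properties.*

(a) *For some $\theta>0$, the law of $(U_1,U_{k+1})$ is within $Ce^{-\theta k^\gamma}$ of the uniform law on $[0,1]^2$ in total variation.*

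(b) *For all $\varepsilon,\delta>0$ there is $k_1>0$ such that, for large $n$, with probability at least $1-e^{-k_1n}$,*

$$\big|\#\{k\le n:U_k\in J\}-n|J|\big|\le\varepsilon\big(n|J|+n^\gamma(\log n)^3\big)\tag{2.5}$$

*simultaneously for all intervals $J\subset[\delta,1-\delta]$.*

**THEOREM 2.3** *Let $0<\gamma<1$, $\int|y|^3f(y)\,dy<\infty$ and $0<F(a)<F(b)<1$. Suppose that, uniformly in $x\in[a+\delta,b-\delta]$,*

$$\int|\phi_n(x,y)|f(y)\,dy\le C,\qquad V(\phi_n(x,\cdot))\le Ch_n,\tag{2.6}$$

$$\sup_{y\notin[a,b]}|\phi_n(x,y)|\to0,\qquad\int\phi_n(x,y)f(y)\,dy\to f(x).\tag{2.7}$$

(a) *The sequence $X_k=F^{-1}(U_k)$, with $U_k$ as in Theorem 2.2, belongs to $\mathcal A_\gamma(f)$. If $n/h_n\ge n^\gamma(\log n)^3$, then for every $\varepsilon>0$ there is $k_1>0$ such that*

$$\Pr(D_n\ge\varepsilon)\le e^{-k_1n}\quad\text{for large }n.$$

(b) *If $\varepsilon<\sup_{[a+\delta,b-\delta]}f$, every associated sequence with marginal density $f$ satisfies $\Pr(D_n\ge\varepsilon)\ge(1-F(b))^n$ for large $n$.*

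**COROLLARY 2.4** *Let $f$ be bounded, with finite third moment, and continuous and positive on $[a,b]$, where $F(a)>0$ and $F(b)<1$. Let $K$ be a Lipschitz probability density with compact support, and let $\phi_n(x,y)=n^\beta K(n^\beta(x-y))$, $0<\beta<1$. Put $f^*=\max_{[a+\delta,b-\delta]}f$ and*

$$\Gamma(\varepsilon)=\sup_{\lambda\ge0}\Big\{\lambda\varepsilon-f^*\int(e^{\lambda K}-1-\lambda K)\Big\}.$$

(a) *If $\gamma>1-\beta$, every sequence in $\mathcal A_\gamma(f)$ satisfies*

$$\liminf n^{\beta-1}\log\Pr(D_n\ge\varepsilon)\ge-\Gamma(\varepsilon).$$

*For independent observations the limit exists and equals $-\Gamma(\varepsilon)$.*

(b) *If $\gamma<1-\beta$, some sequence in $\mathcal A_\gamma(f)$ satisfies $\limsup n^{-1}\log\Pr(D_n\ge\varepsilon)<0$ for every $\varepsilon>0$.*

*Remarks 2.5* One sequence serves for all the estimators in Theorem 2.3, and these may take negative values. The margin $\delta$ in Theorem 2.2 is essential: under association, the interval $[0,t]$ contains no observation with probability at least $(1-t)^n$. We do not treat values of $n/h_n$ between the orders $n^\gamma$ and $n^\gamma(\log n)^3$, or signed $\phi_n$ in Theorem 2.1.

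## 3. SOME LEMMAS

We use the basic facts from Esary, Proschan and Walkup (1967). Association need only be checked for indicators of increasing sets. It holds for independent variables, and it is preserved by independent unions, increasing maps and limits in distribution.

The first lemma combines inequalities of Newman (1980) and of Bagai and Prakasa Rao (1991).

**LEMMA 3.1** *Under the conditions of Theorem 2.1, let $Y_i=\phi_n(x,X_i)/h_n$ and $S_A=\sum_{i\in A}Y_i$. Let $A,B$ be finite sets with $\min B-\max A\ge g\ge1$. If $G,H$ are complex functions with Lipschitz constants $\alpha,\alpha'$, then*

$$|EG(S_A)H(S_B)-EG(S_A)EH(S_B)|\le C\alpha\alpha'e^{-cg^\gamma}.\tag{3.1}$$

*Proof* Let $\eta,\eta'$ be real functions of an associated vector, and suppose that $\bar\eta\pm\eta$ and $\bar\eta'\pm\eta'$ are increasing. Adding the inequalities $\mathrm{Cov}(\bar\eta+\eta,\bar\eta'\pm\eta')\ge0$ and $\mathrm{Cov}(\bar\eta-\eta,\bar\eta'\mp\eta')\ge0$ gives

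$$|\mathrm{Cov}(\eta,\eta')|\le\mathrm{Cov}(\bar\eta,\bar\eta').\tag{3.2}$$

Replace indicators by linear ramps of width $t$ and apply (3.2). Since $f$ is bounded,

$$\mathrm{Cov}(1_{X_i>u},1_{X_k>u'})\le\inf_{t>0}\{t^{-2}\mathrm{Cov}(X_i,X_k)+Ct\}\le Ce^{-\theta|i-k|^\gamma/3}.$$

Let $\bar Y_i$ be the variation of $\phi_n(x,\cdot)/h_n$ on $(-\infty,X_i]$. Almost surely it is an integral of the indicators $1_{X_i>u}$ against a measure of mass at most $C$. Hence $\mathrm{Cov}(\bar Y_i,\bar Y_k)$ satisfies the same bound. Apply (3.2) to the real and imaginary parts of $G(S_A)$ and $H(S_B)$, with $\bar\eta=\alpha\sum_A\bar Y_i$ and $\bar\eta'=\alpha'\sum_B\bar Y_k$, and sum. ■

The next lemma supplies a stationary way of cutting the integers into blocks. It uses the colour reduction of Cole and Vishkin (1986); see Holroyd, Schramm and Wilson (2017) for related constructions. Let $\xi=(\xi_t)_{t\in\mathbb Z}$ be independent fair bits.

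**LEMMA 3.2** *For $\ell=2^r$, $r\ge1$, there is a shift-equivariant map $\xi\mapsto\mathcal M_\ell(\xi)\subset\mathbb Z$ such that*

(a) *whether $t\in\mathcal M_\ell$ depends only on the bits within distance $Cr\ell$ of $t$;*

(b) *for every $\xi$, each integer is at distance less than $2\ell$ from $\mathcal M_\ell$;*

(c) *a given interval of $2\ell$ integers contains more than two points of $\mathcal M_\ell$ with probability at most $4\ell^22^{-\ell}$.*

*Proof* Give $t$ the label $(\xi_t,\dots,\xi_{t+\ell-1})$. Call $t$ *tied* if another site at distance less than $\ell$ has the same label. This has probability at most $2\ell2^{-\ell}$. Let $M_0$ be the set of untied sites.

Suppose that $k<r$ and that the points of $M_k$ are at least $2^k$ apart. Join two of them if their distance is less than $2^{k+1}$. The graph is a union of paths, and the labels colour it properly.

Replace each colour by the pair consisting of the first position at which it differs from the colour of the right neighbour, and its own bit in that position. If there is no right neighbour, use position 1. This gives a proper colouring with $2\ell$ colours. Writing these in binary and repeating gives one with $2r+2$ colours. Go through the colours in order, selecting a vertex whenever none of its neighbours has been selected. Let $M_{k+1}$ be the resulting maximal independent set.

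The points of $M_{k+1}$ are at least $2^{k+1}$ apart. Each point of $M_k$ is at distance less than $2^{k+1}$ from $M_{k+1}$. Each decision uses $M_k$ and the labels only within distance $Cr2^k$. Therefore the union $\mathcal M_\ell$ of $M_r$ and the tied sites satisfies (a) and (b). In an interval without tied sites its points are at least $\ell$ apart, which gives (c). ■

We now construct associated laws on finite blocks. Fix $0<\gamma<1$ and an integer $\nu\ge3/\gamma$. Put

$$\ell_j=2^{\nu j},\qquad t_j=(j\ell_j)^\gamma,\qquad s_j=e^{-t_j},\qquad T_j=40j^2t_j.$$

Then $s_{j+1}\le s_j^8$, and $s_j$ tends to zero faster than any power of $1/\ell_j$. We consider levels $j\ge j_0$, where $j_0=j_0(\gamma,\nu)$ is large enough for the numerical inequalities below.

A *block of level $j_0$* is a single integer. A *block of level $j>j_0$* is an interval $B$ of at most $5\ell_j$ integers, together with a partition of $B$ into blocks of level $j-1$.

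At level $j$, a *grid interval* is a nonempty interval $[u,u')\subset[0,1]$ with endpoints in $\ell_j^{-1}\mathbb Z$. For adjacent grid intervals $J,J'$ put

$$g_{J,J'}=\min(|J|,|J'|)\Big(e^{-\Delta}\frac{1_J}{|J|}-\frac{1_{J'}}{|J'|}\Big),\qquad\Delta=2\sqrt{|J|+|J'|}+\frac2j.\tag{3.3}$$

Note that $|g_{J,J'}|\le1$. A vector $\mathbf u\in[0,1]^B$ has a *fall of size $T$* if

$$\sum_{i\in I}g_{J,J'}(u_i)>T$$

for some interval $I\subset B$ and some adjacent pair with $J$ to the left of $J'$. It has a *rise of size $T$* if this holds for a pair with $J$ to the right of $J'$. Let $G_B$ be the set of vectors which do not have both a fall and a rise of size $T_j$. It contains $(1,\dots,1)$.

Write $\Sigma_B=\sum_{i\in B}u_i$. Define weights by $w_B=1$ at level $j_0$, and at level $j>j_0$ by

$$\tilde w_B=\prod_{B'}w_{B'},\qquad\chi_B=e^{-\ell_j^2\,\mathrm{dist}(\mathbf u,G_B)},\qquad w_B=\tilde w_B\cosh(s_j\Sigma_B)\,\chi_B.\tag{3.4}$$

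The product runs over the blocks $B'$ of level $j-1$ in $B$, and the distance is in the maximum norm. The logarithms of $w_B$ and of $\tilde w_B\cosh(s_j\Sigma_B)$ are $2\ell_j^2$-Lipschitz in each coordinate.

Let $\mathcal Q_j$ be the set of measurable $q:[0,1]\to(0,\infty)$ with $q(u)\le e^{|u-u'|+1/j}q(u')$ for all $u,u'$. For $\mathbf q=(q_i)_{i\in B}$, let $P_{\mathbf q}$ and $\tilde P_{\mathbf q}$ be the probability laws with densities proportional to $w_B\prod q_i(u_i)$ and $\tilde w_B\prod q_i(u_i)$. Write $\mathbf q^z$ for the family $q_i^z(u)=q_i(u)e^{zu}$. The symbol $\preceq$ denotes stochastic order.

**LEMMA 3.3** *Let $B$ be a block of level $j$ and let $\mathbf q\in\mathcal Q_j^B$.*

(a) *$P_{\mathbf q}$ is associated.*

(b) *Under $P_{\mathbf q}$, $\mathrm{Cov}(1_A,\Sigma_B)\ge s_{j+1}\mathrm{Var}(1_A)$ for every increasing set $A$.*

(c) *Let $i\in B$, and let $H\ge0$ be a bounded increasing or decreasing function of $\mathbf y=(u_k)_{k\ne i}$. Then $\Phi(u)=\int H(\mathbf y)w_B(u,\mathbf y)\prod_{k\ne i}q_k(y_k)\,d\mathbf y$ satisfies*

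$$\Phi(u)\le\exp\{(1-1/j)\sqrt{|u-u'|}\}\,\Phi(u').$$

*If $j>j_0$, then in addition*

(d) $\tilde P_{\mathbf q^{-2s_j}}\preceq P_{\mathbf q}\preceq\tilde P_{\mathbf q^{2s_j}}$;

(e) *$P_{\mathbf q}\le(1+C\ell_js_j)\tilde P_{\mathbf q}$ as measures, and $P_{\mathbf q}\{\mathrm{dist}(\mathbf u,G_B)\ge1/\ell_j\}\le2e^{-\ell_j}$.*

*Proof* We prove by induction that (c) holds and that, under $P_{\mathbf q}$,

$$\mathrm{Cov}(1_A,1_{A'})\ge\tfrac17s_j^4\,\mathrm{Var}(1_A)\mathrm{Var}(1_{A'})\tag{3.5}$$

for all increasing sets $A,A'$.

These two facts imply (a) and (b). Indeed, (a) is immediate. By (c) with $H=1$, the marginal densities are at least $e^{-3}$. Hence, for any $i\in B$,

$$\mathrm{Cov}(1_A,\Sigma_B)\ge\int_0^1\mathrm{Cov}(1_A,1_{u_i>t})\,dt\ge\frac{e^{-6}}{42}s_j^4\,\mathrm{Var}(1_A)\ge s_{j+1}\mathrm{Var}(1_A).$$

At level $j_0$ the function $\Phi$ is constant, and (3.5) holds because increasing subsets of $[0,1]$ are nested.

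Let $j>j_0$, and write $s=s_j$, $\ell=\ell_j$, $T=T_j$. For families $\mathbf q'\in\mathcal Q_{j-1}^B$ the law $\tilde P_{\mathbf q'}$ is a product of laws of level $j-1$. It is therefore associated. Integrating out the sub-blocks which do not contain $i$ shows that $\tilde w_B$ satisfies (c) for these families, with constant $1-1/(j-1)$.

Next apply (b) in each sub-block $B'$, conditionally on the other sub-blocks. The inequality of Efron and Stein (1981) gives, under $\tilde P_{\mathbf q'}$,

$$\mathrm{Cov}(1_A,\Sigma_B)\ge s\sum_{B'}E\,\mathrm{Var}(1_A\mid u_k,\ k\notin B')\ge s\,\mathrm{Var}(1_A).\tag{3.6}$$

Note that $\mathbf q^z\in\mathcal Q_{j-1}^B$ for $|z|\le2s$.

Put $\bar w=\tilde w_B\cosh(s\Sigma_B)$, and let $\bar P$ have density proportional to $\bar w\prod q_i$. Then

$$\bar P=\alpha\tilde P_{\mathbf q^s}+(1-\alpha)\tilde P_{\mathbf q^{-s}},\qquad\alpha=\tfrac12+O(\ell s).\tag{3.7}$$

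For $|z|\le s$ the density of $\tilde P_{\mathbf q^z}$ with respect to $\bar P$ is $1+O(\ell s)$.

*Step 1. Monotone functions hardly see the suppressed set.* Let $W$ be the set of vectors having both a fall and a rise of size $T-2$. We claim that

$$\int_WH\,d\bar P\le s^9\int H\,d\bar P\tag{3.8}$$

for every bounded $H\ge0$ which is increasing or decreasing. By (3.7) it is enough to prove this for $\tilde P_{\mathbf q^z}$, $z=\pm s$.

Let $H$ be increasing. Fix $I\subset B$ and an adjacent pair with $J$ to the left of $J'$. Put $g=g_{J,J'}$ and $\lambda=1/(4j^2)$. In the integral $\int H\tilde w_B\prod q_k^z$, replace $q_i^z$ by $q_i^ze^{\lambda g}$ for one $i\in I$ after another. All the families $\mathbf q'$ obtained in this way lie in $\mathcal Q_{j-1}^B$, because $1/j+s+2\lambda\le1/(j-1)$.

The replacement at $i$ changes the integral by $\int\Psi\,(e^{\lambda g}-1)\,du$, where

$$\Psi(u)=q_i^z(u)\int H(u,\mathbf y)\tilde w_B(u,\mathbf y)\prod_{k\ne i}q_k'(y_k)\,d\mathbf y.$$

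Let $u\in J$ and $u'\in J'$. Apply (c) for $\tilde w_B$ to the function $H(u,\cdot)$, and then use $H(u,\cdot)\le H(u',\cdot)$. This gives

$$\Psi(u)\le\exp\{2\sqrt{u'-u}+1/j+s\}\Psi(u')\le e^{\Delta-2\lambda}\Psi(u').$$

Also $e^{\lambda g}-1\le\lambda e^\lambda g$ on $J$, and $e^{\lambda g}-1\le\lambda e^{-\lambda}g$ on $J'$. The change is therefore at most

$$\lambda\min(|J|,|J'|)\Big\{e^{\lambda-\Delta}\sup_J\Psi-e^{-\lambda}\inf_{J'}\Psi\Big\}\le0.$$

Consequently

$$\int H\exp\Big\{\lambda\sum_{i\in I}g(u_i)\Big\}\,d\tilde P_{\mathbf q^z}\le\int H\,d\tilde P_{\mathbf q^z}.$$

Apply the Markov inequality and sum over the at most $C\ell^5$ triples $(I,J,J')$. Since $C\ell^5e^{-\lambda(T-2)}\le C\ell^5s^{10}\le s^9$, the claim follows for increasing $H$. For decreasing $H$ the same argument applies with rises in place of falls.

Now $\chi_B\le1$, and $\chi_B=1$ outside $W$. Hence, for every increasing or decreasing set $A$,

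$$(1-s^9)\bar P(A)\le\int_A\chi_B\,d\bar P\le\bar P(A).\tag{3.9}$$

Since $P_{\mathbf q}$ is proportional to $\chi_B\bar P$, taking $A$ to be the whole space proves (e).

*Step 2. Proof of (3.5).* Let $\sigma,\sigma'$ be the variances of $1_A,1_{A'}$ under $\bar P$. The derivative of $\tilde P_{\mathbf q^z}(A)$ in $z$ is the covariance in (3.6). Therefore

$$\tilde P_{\mathbf q^s}(A)-\tilde P_{\mathbf q^{-s}}(A)\ge s^2\sigma,$$

and similarly for $A'$. Both components of the mixture (3.7) are associated, so

$$\mathrm{Cov}_{\bar P}(1_A,1_{A'})\ge\alpha(1-\alpha)s^4\sigma\sigma'\ge\tfrac15s^4\sigma\sigma'.$$

In particular $\bar P(A\setminus A')\bar P(A'\setminus A)\le\sigma\sigma'$. For any law $P$ we have

$$\mathrm{Cov}_P(1_A,1_{A'})=P(A\cap A')P(A^c\cap A'^c)-P(A\setminus A')P(A'\setminus A).$$

The two sets in the first product are monotone. Use (3.9) for them, and $\chi_B\le1$ for the other two. Then

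$$\Big(\int\chi_B\,d\bar P\Big)^2\mathrm{Cov}_{P_{\mathbf q}}(1_A,1_{A'})\ge(1-s^9)^2\,\tfrac15s^4\sigma\sigma'-2s^9\sigma\sigma'\ge\tfrac16s^4\sigma\sigma'.$$

The variances under $P_{\mathbf q}$ are at most $(1-s^9)^{-2}\sigma$ and $(1-s^9)^{-2}\sigma'$. This proves (3.5).

*Step 3. Proof of (c).* We may assume that $H$ is not almost everywhere zero, and that $\int q_i=1$, so that $q_i\ge e^{-2}$. Define $\bar\Phi$ like $\Phi$, with $\bar w$ in place of $w_B$. Writing the hyperbolic cosine as a sum of two exponentials shows that $\bar\Phi$ satisfies (c) with constant $1-1/(j-1)+s\le1$.

If $(u,\mathbf y)\notin G_B$, then $(u',\mathbf y)\in W$ for every $u'$, because $|g_{J,J'}|\le1$. Also $\bar w(u,\mathbf y)\le e^2\bar w(u',\mathbf y)$ when $|u-u'|\le\ell^{-2}$. Averaging over these $u'$ and using (3.8), we get

$$0\le\bar\Phi(u)-\Phi(u)\le e^4\ell^2\int_WH\bar w\prod_kq_k\le e^4\ell^2s^9\int\bar\Phi q_i\le e^5\ell^2s^9\,\bar\Phi(u).$$

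Thus $\log(\bar\Phi/\Phi)$ takes values in $[0,s^8]$. It is also $4\ell^2$-Lipschitz. Its increments are therefore at most

$$\min(s^8,4\ell^2|u-u'|)\le2\ell s^4\sqrt{|u-u'|}.$$

Since $1-1/(j-1)+s+2\ell s^4\le1-1/j$, (c) follows.

*Step 4. Proof of (d).* Let $A$ be increasing, with Lebesgue measure strictly between 0 and 1. By (3.6), the log-odds of $A$ under $\tilde P_{\mathbf q^z}$ has derivative at least $s$ for $|z|\le2s$. By (3.7), the log-odds under $\bar P$ lies between the values at $z=-s$ and $z=s$. By (3.9), the log-odds under $P_{\mathbf q}$ differs from that under $\bar P$ by at most $2s^9<s^2$. It therefore lies between the values at $z=-2s$ and $z=2s$. ■

## 4. PROOF OF THEOREM 2.1

Write $h=h_n$, $y=f(x)+\varepsilon$ and $S_L=Y_1+\dots+Y_L$. By (2.3), $h\to\infty$. We have

$$\Lambda_n(\lambda)\ge\lambda E\phi_n(x,X_1)+\frac{\lambda^2}{2h}E\phi_n^2(x,X_1),\tag{4.1}$$

which gives the bound on $\Gamma_n$. The assertion for independent observations is the Chernoff bound.

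To prove (2.4) we first treat a short stretch of the sequence and then double its length repeatedly. The doubling follows the approximate subadditivity method used for mixing sequences by Bryc and Dembo (1996).

Fix $0<\zeta<1/2$, and choose $\lambda_0$ with $\lambda_0v/2>y+2$. By (2.3), for large $n$ there are an integer $r^*\ge0$ and a number $T$ such that

$$(\log h)^{3/\gamma}\le T<2(\log h)^{3/\gamma},\qquad2^{r^*}T=\frac nh\cdot\frac y{y+\zeta/2}.\tag{4.2}$$

*Step 1. Independent blocks.* Let $m=\lfloor h^{1/2}\rfloor$, $M=(\log h)^{2/\gamma}$ and $Z=S_m$. By (2.1), (2.2) and Lemma 3.1,

$$|\mathrm{Cov}(Y_1,Y_{k+1})|\le C\min(h^{-1},e^{-ck^\gamma}).$$

Hence $EZ^2\le C(m/h)(\log h)^{1/\gamma}$, and so $E(Z1_{Z>M})=o(m/h)$.

Put $Z'=\min(Z,M)$ and $\kappa(\lambda)=\log Ee^{\lambda Z'}$. For $0\le\lambda\le\lambda_0$ we have

$$e^{\lambda Z'}-1\ge1_{Z\le M}\sum_{i\le m}(e^{\lambda Y_i}-1),\qquad e^{\lambda Y_i}-1\le CY_i.$$

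It follows that, uniformly in this range,

$$\kappa(\lambda)\ge\frac mh(\Lambda_n(\lambda)-o(1)).\tag{4.3}$$

Now $\kappa'(0)\le(m/h)(f(x)+o(1))$, while $\kappa'(\lambda_0)\ge\kappa(\lambda_0)/\lambda_0>(m/h)(y+1)$ by (4.1). Thus there is $\lambda\in(0,\lambda_0)$ with $\kappa'(\lambda)=(m/h)(y+2\zeta)$.

Let $S^*$ be the sum of $N=\lceil Th/m\rceil$ independent copies of $Z'$. Under the law tilted by $e^{\lambda S^*}$, the mean of $S^*$ is $T(y+2\zeta+o(1))$. Its variance is at most $M$ times its mean, which is $o(T^2)$. The Chebyshev inequality and (4.3) give

$$\begin{aligned}\Pr(S^*\ge T(y+\zeta)+1)&\ge\tfrac12\exp\{N\kappa(\lambda)-\lambda T(y+2\zeta)-o(T)\}\\&\ge\exp\{-T(\Gamma_n+2\lambda_0\zeta+o(1))\}.\end{aligned}\tag{4.4}$$

The same bound holds for the sum of $N$ independent copies of $Z$.

*Step 2. The actual sequence.* Take $N$ blocks of $m$ consecutive indices, separated by gaps of $g=\lfloor h^{1/4}\rfloor$ indices. By Lemma 3.1, the characteristic function at $t$ of the sum of the $Y_i$ over these blocks differs by at most $CNt^2e^{-cg^\gamma}$ from that of the sum of $N$ independent copies of $Z$.

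Put $y_0=T(y+\zeta)$. Choose a smooth compactly supported $G$, with $0\le G\le1$, which vanishes below $y_0$ and equals 1 from $y_0+1$ up to the largest possible value of these sums. We may take $G''$ to be a sum of translates of two fixed test functions, so that $\int t^2|\hat G(t)|\,dt\le C$. By Fourier inversion, the expectations of $G$ at the two sums differ by at most $CNe^{-cg^\gamma}$. This is negligible compared with (4.4), because $N\le h$ and $T=o(g^\gamma)$.

The $Y_i$ in the gaps are nonnegative. Hence, for large $n$,

$$\Pr(S_{L_0}\ge y_0)\ge2e^{-A},\tag{4.5}$$

where $L_0=N(m+g)=Th(1+o(1))$ and $A=T(\Gamma_n+3\lambda_0\zeta)$.

*Step 3. Doubling.* Define

$$g_r=\lceil C_1(2^rT)^{1/\gamma}\rceil,\qquad L_{r+1}=2L_r+g_r,\qquad y_{r+1}=2y_r-2,$$

and let $p_r=\Pr(S_{L_r}\ge y_r)$. Apply Lemma 3.1 to the first and last $L_r$ indices of $[1,L_{r+1}]$, with $G=H$ the ramp rising from 0 at $y_r-1$ to 1 at $y_r$. This gives

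$$p_{r+1}\ge p_r^2-Ce^{-cg_r^\gamma}.$$

Since $A\le CT$, we can choose $C_1$ so that the last term is at most $2\exp(-2^{r+1}A)$ for all $r$. By (4.5) and induction, $p_r\ge2\exp(-2^rA)$.

By (4.2), $y_{r^*}\ge2^{r^*}(y_0-2)\ge ny/h$ for large $n$. Moreover,

$$L_{r^*}=\frac{ny}{y+\zeta/2}(1+o(1))+\sum_{r<r^*}2^{r^*-1-r}g_r.$$

The sum is $O((n/h)^{1/\gamma})$ if $\gamma<1$, and $O((n/h)\log n)$ if $\gamma=1$. In both cases it is $o(n)$ by (2.3). Thus $L_{r^*}\le n$, and

$$\Pr(f_n(x)\ge y)=\Pr(S_n\ge ny/h)\ge p_{r^*}\ge\exp\{-(n/h)(\Gamma_n+3\lambda_0\zeta)\}.$$

As $\zeta$ is arbitrary, (2.4) follows. ■

## 5. PROOF OF THEOREM 2.2

*Step 1. Random blocks.* Put $\mathcal C_{j_0}=\mathbb Z$. For $j>j_0$, move each point of $\mathcal M_{\ell_j}(\xi)$ to the first point of $\mathcal C_{j-1}$ at or after it, and call the resulting set $\mathcal C_j$. These sets are nested. By induction the gaps of $\mathcal C_j$ are at most $4\ell_j+5\ell_{j-1}\le5\ell_j$. The intervals $[t,t')$ between consecutive points of $\mathcal C_j$ are therefore blocks of level $j$.

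By Lemma 3.2(a), the block of level $j$ containing a site, with all its subdivisions, is determined by the bits within distance $R_j=c_0j\ell_j$ of that site. The integer $c_0$ does not depend on $j_0$.

For $\tau\in[-1,1]^{\mathbb Z}$, let $P^j_{\xi,\tau}$ be the product, over the blocks of level $j$, of the laws $P_{\mathbf q}$ with $q_i(u)=e^{\tau_iu}$. It is associated. It is stochastically increasing in $\tau$, since the derivative in $\tau_i$ of the mean of an increasing function is its covariance with $u_i$. By Lemma 3.3(d),

$$P^{j-1}_{\xi,\tau-2s_j}\preceq P^j_{\xi,\tau}\preceq P^{j-1}_{\xi,\tau+2s_j}\tag{5.1}$$

whenever the parameters lie in $[-1,1]$.

*Step 2. Association after averaging over $\xi$.* Let $\xi$ and $\xi'$ differ only at $t$, and put

$$d_j=\sum_{j_0<k\le j}4s_k1_{[t-R_k,t+R_k]}.$$

We claim that

$$P^j_{\xi,\tau}\preceq P^j_{\xi',\tau+d_j}\qquad\text{if }\ \|\tau\|_\infty+\sum_{j_0<k\le j}4s_k\le1.\tag{5.2}$$

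This is trivial for $j=j_0$. For $j>j_0$, (5.1) and the induction hypothesis give

$$P^j_{\xi,\tau}\preceq P^{j-1}_{\xi,\tau+2s_j}\preceq P^{j-1}_{\xi',\tau+2s_j+d_{j-1}}\preceq P^j_{\xi',\tau+4s_j+d_{j-1}}.$$

Let $O$ be the set of sites whose block of level $j$, with its subdivisions, is different for $\xi$ and $\xi'$. Then $O\subset[t-R_j,t+R_j]$, and $O$ is a union of blocks for both $\xi$ and $\xi'$. Both laws in (5.2) thus factorize over $O$ and its complement. On $O$ we have $d_j=4s_j+d_{j-1}$, so the last display orders the factors there. On the complement the blocks agree, and monotonicity in $\tau$ applies. This proves (5.2).

Now put

$$\tau_i^j(\xi)=\sum_{j_0<k\le j}4s_k\sum_{|t-i|\le R_k}\xi_t,\qquad\rho_j=\sum_{k>j}(8R_k+6)s_k.$$

Take $j_0$ so large that $\rho_{j_0}\le1/10$. For $|z|\le1/2$ define the stationary laws

$$\mu_{j,z}=E\,P^j_{\xi,\tau^j(\xi)+z},\qquad\mu_j=\mu_{j,0}.$$

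Changing $\xi_t$ from 0 to 1 adds $d_j$ to $\tau^j$. Let $H,H'$ be bounded increasing functions of finitely many coordinates. By (5.2), $E(H\mid\xi)$ and $E(H'\mid\xi)$ are increasing functions of finitely many independent bits. Therefore, under $\mu_j$,

$$\mathrm{Cov}(H,H')=E\,\mathrm{Cov}(H,H'\mid\xi)+\mathrm{Cov}(E(H\mid\xi),E(H'\mid\xi))\ge0.$$

So $\mu_j$ is associated.

Let $m_j=2R_j+10\ell_j$. Two sets of sites at distance greater than $m_j$ meet different blocks, and their conditional laws depend on disjoint sets of bits. Hence every $\mu_{j,z}$ is $m_j$-dependent.

*Step 3. The limit.* Changing each $\tau_i$ by at most $z$ changes the law of a block of level $j$ by at most $C\ell_jz$ in total variation. Together with Lemma 3.3(e), this shows that the marginals of $\mu_j$ and $\mu_{j-1}$ on any $r$ sites are within $Cr\ell_jR_js_j$ of each other. The finite-dimensional marginals therefore converge in total variation to those of a stationary associated law $\mu$. On $r$ sites, the distance between $\mu_j$ and $\mu$ is at most $Crs_{j+1}^{1/2}$.

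If $m_j<k\le m_{j+1}$, then $u_1$ and $u_{k+1}$ are independent under $\mu_j$. Under $\mu$, their joint law is consequently within

$$Cs_{j+1}^{1/2}\le Ce^{-\theta k^\gamma}\tag{5.3}$$

of the product of its marginals. Here we used $t_{j+1}\ge c\,m_{j+1}^\gamma$.

By Lemma 3.3(c) with $H=1$, each one-dimensional marginal density $p$ of $P^j_{\xi,\tau}$ satisfies

$$p(u)\le e^{2\sqrt{|u-u'|}}p(u').\tag{5.4}$$

This property passes to mixtures and, by the Arzelà–Ascoli theorem, to limits. Hence the marginal law $\pi$ of $\mu$ has a density satisfying (5.4), which lies between $e^{-2}$ and $e^2$.

*Step 4. Long intervals.* Write $N_I(J)=\#\{i\in I:u_i\in J\}$. We claim that for every $\zeta>0$ there is $c>0$ such that, for large $n$, with $\mu$-probability at least $1-e^{-cn}$,

$$|N_I(J)-\#I\,\pi(J)|\le\zeta n\quad\text{for all intervals }I\subset[1,n],\ J\subset[0,1].\tag{5.5}$$

By monotonicity it suffices to treat finitely many intervals $J=(u,1]$, with a smaller $\zeta$. Iterating (5.1) and passing to the limit gives

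$$\mu_{j,-\rho_j}\preceq\mu\preceq\mu_{j,\rho_j}.$$

The one-dimensional marginals of the two outer laws tend to $\pi$, because $\ell_j\rho_j\to0$. Fix $j$ so that they are within $\zeta/2$ of $\pi$. The count $N_I((u,1])$ is an increasing function, so its two tails under $\mu$ are bounded by the corresponding tails under the outer laws. Those laws are $m_j$-dependent. Hoeffding's inequality on each residue class modulo $m_j+1$, and a union bound over $I$, prove (5.5).

*Step 5. Absence of a fall or of a rise.* Given a large $n$, choose $j$ with $\ell_{j-1}<n\le\ell_j$. Let $\mathcal G_n$ be the event that $[1,n]$ can be split into at most three intervals $I$ with the following property: $(u_i)_{i\in I}$ is at distance less than $1/\ell_j$ from a vector which has no fall of size $T_j$, or from one which has no rise of size $T_j$. Falls and rises are understood at level $j$.

Points of $\mathcal C_j$ in $[1,n]$ come from points of $\mathcal M_{\ell_j}$ in $[1-\ell_j,\ell_j]$. By Lemma 3.2(c), the interval $[1,n]$ meets at most three blocks of level $j$, except with probability $4\ell_j^22^{-\ell_j}$.

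Let $k\ge j$ and let $B$ be a block of level $j$. By the first part of Lemma 3.3(e), the marginal of $P^k_{\xi,\tau}$ on $B$ is at most $\prod_{r>j}(1+C\ell_rs_r)\le2$ times that of $P^j_{\xi,\tau}$. The second part now gives

$$\mu_k(\mathcal G_n^c)\le4\ell_j^22^{-\ell_j}+12e^{-\ell_j}\le e^{-cn}.\tag{5.6}$$

Letting $k\to\infty$, we obtain the same bound for $\mu$.

*Step 6. Short intervals.* Fix $0<\sigma<\delta/4$. Suppose that $\mathcal G_n$ occurs and that (5.5) holds with $\zeta=\sigma^2$. In this step $n$ is large and the constants $C$ do not depend on $\sigma$.

Let $I$ be one of the intervals provided by $\mathcal G_n$. Let $N'(J)$ count the coordinates in $J$ of the nearby vector. Since $1/\ell_j\le1/n$, (5.5) holds for $N'$ with $2\zeta$ in place of $\zeta$.

Let $J\subset[\delta/2,1-\delta/2]$ be a grid interval with $|J|\le\sigma$. Take grid intervals $J^-$ and $J^+$ adjacent to it on the left and on the right, with lengths in $[\sigma,2\sigma]$. By (5.4) and (5.5),

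$$\Big|\frac{N'(J^\pm)}{|J^\pm|}-\#I\,\frac{\pi(J)}{|J|}\Big|\le C\sqrt\sigma\,n.\tag{5.7}$$

If the nearby vector has no fall, then (3.3), applied to the pairs $(J^-,J)$ and $(J,J^+)$, gives

$$e^{-C\sqrt\sigma}\frac{N'(J^-)}{|J^-|}-\frac{T_j}{|J|}\le\frac{N'(J)}{|J|}\le e^{C\sqrt\sigma}\Big(\frac{N'(J^+)}{|J^+|}+\frac{T_j}{|J|}\Big).$$

If it has no rise, the same holds with $J^-$ and $J^+$ interchanged. In either case (5.7) yields

$$|N'(J)-\#I\,\pi(J)|\le C\sqrt\sigma\,n|J|+CT_j.\tag{5.8}$$

For $|J|>\sigma$, (5.8) follows directly from (5.5).

For any interval $J\subset[\delta,1-\delta]$, the count $N_I(J)$ lies between the values of $N'$ on two grid intervals whose endpoints are within $3/\ell_j$ of those of $J$. The smaller one may be empty. Since $n/\ell_j\le1$, (5.8) holds for $N_I(J)$ as well. Summing over the intervals $I$, we get

$$|N_{[1,n]}(J)-n\pi(J)|\le C\sqrt\sigma\,n|J|+CT_j.\tag{5.9}$$

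Here $\sigma$ is arbitrarily small, and $T_j=O(n^\gamma(\log n)^{2+\gamma})=o(n^\gamma(\log n)^3)$.

Finally, put $U_i=\pi([0,u_i])$, where $(u_i)$ has law $\mu$. The map $u\mapsto\pi([0,u])$ is an increasing bi-Lipschitz bijection of $[0,1]$. Hence $\{U_i\}$ is stationary and associated, with uniform marginals. Part (a) follows from (5.3), and part (b) from (5.5), (5.6) and (5.9). ■

## 6. PROOFS OF THEOREM 2.3 AND COROLLARY 2.4

*Proof of Theorem 2.3* The sequence $X_k=F^{-1}(U_k)$ is stationary and associated. By the Hölder inequality and the moment condition, $\mathrm{Cov}(X_1,X_{k+1})$ is at most a constant times the cube root of the distance in Theorem 2.2(a). This gives (1.2).

Fix $0<\zeta<1$ and put $\omega_n=n^{\gamma-1}(\log n)^3$, so that $h_n\omega_n\le1$. Divide $[F(a),F(b)]$ into intervals $J$ with lengths between $\zeta\omega_n$ and $2\zeta\omega_n$. Let $P_n$ be the empirical law of $U_1,\dots,U_n$. Apply Theorem 2.2(b) with $\zeta^2$ in place of $\varepsilon$. With probability at least $1-e^{-k_1n}$, all these intervals satisfy

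$$|P_n(J)-|J||\le2\zeta|J|.$$

Let $g(u)=\phi_n(x,F^{-1}(u))$. Comparing $g$ with its average on $J$ gives

$$\Big|\int_Jg\,dP_n-\int_Jg\,du\Big|\le6\zeta\omega_n\operatorname{osc}_Jg+2\zeta\int_J|g|\,du.$$

By (2.6), the sum over $J$ is at most $C\zeta$, uniformly in $x$. By (2.7), $g$ tends uniformly to zero outside $[F(a),F(b)]$, and the bias tends uniformly to zero. Thus $D_n\le C\zeta+o(1)$ on this event, which proves (a).

For (b), association gives $\Pr(X_1>b,\dots,X_n>b)\ge(1-F(b))^n$. On this event $f_n$ tends uniformly to zero on $[a+\delta,b-\delta]$, by (2.7). ■

*Proof of Corollary 2.4* Part (b) is a case of Theorem 2.3.

For (a), apply Theorem 2.1 with $h_n=n^\beta$ at a point of $[a+\delta,b-\delta]$ where $f(x)=f^*$. Then $\Lambda_n(\lambda)\to f^*\int(e^{\lambda K}-1)$ locally uniformly. By (4.1), the suprema defining $\Gamma_n$ are attained in a bounded set. Hence $\Gamma_n\to\Gamma(\varepsilon)$, which gives the lower bound.

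For independent observations, recall that $e^{-z}-1+z\le e^z-1-z$ for $z\ge0$. The Chernoff bound for either tail of $f_n(x)-f(x)$ at level $\varepsilon-o(1)$ is therefore at most $\exp\{-n^{1-\beta}(\Gamma(\varepsilon)-o(1))\}$, uniformly in $x$. Since $f_n$ is $Cn^{2\beta}$-Lipschitz, a union bound over a grid of mesh $n^{-3}$ completes the proof. ■

*Remarks 6.1* Suppose that $f$ is bounded, and is continuous and positive on $[a,b]$. Then (2.1), (2.2), (2.6) and (2.7) hold for histograms with cells of width $1/h_n\to0$, and for the estimator with standard normal kernel. Conditions (2.6) and (2.7) also hold for compactly supported kernels of bounded variation and of higher order.
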